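\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}
\numberwithin{equation}{section}

\newcommand{\Scal}{\mathcal S}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Saff}{\Scal_{\mathrm{aff}}}
\newcommand{\Smin}{\Scal_{\min}}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\ebf}{\mathbf e}
\newcommand{\Xsf}{\mathsf X}
\newcommand{\Asf}{\mathsf A}
\newcommand{\Bsf}{\mathsf B}
\newcommand{\xsf}{\mathsf x}
\newcommand{\ysf}{\mathsf y}
\newcommand{\zsf}{\mathsf z}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\corr}{corr}
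\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Shapes and Angles of Random Tuples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The shape function of two finite-valued random variables determines
  an angle between them. Its cosine is the least correlation of a
  Gaussian pair whose hypercontractive inequalities the given pair
  satisfies. We prove a sharp local-to-global theorem for these
  angles. Take a tuple whose pairs, conditional ones included, have
  connected supports, and bound the cosine of every two variables given
  all the others by the entries of a matrix $R$. If $\|R\|<1$, then
  all other cosines, the entropy tensorization constant and the
  multilinear norm inequalities of the tuple are at least as good as
  those of the Gaussian vector with covariance $(\Id-R)^{-1}$. This is
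  a counterpart for entropy of the spectral trickling-down theorem,
  and it does not depend on the alphabets. We apply it to the problem
  of minimal shapes of triples. Fix positive values of the pairwise and
  conditional mutual informations and let the three private entropies
  be large enough. Then the six shapes of the pairs and conditional
  pairs can be asymptotically minimized simultaneously if and only if
  $I(X:Y:Z)\leq0$. In particular, among triples with given entropies
  there need not be one with the least extension profile, even
  asymptotically.
\end{abstract}

\section{Shape function and its relation to the angles between random
  variables}
\label{s:intro}
Matveev and Romashchenko~\cite{MR26} attach to every pair $(X,Y)$ of
finite-valued random variables its \emph{shape function}
\[
  \Scal(X,Y)(\alpha,\beta)
  :=
  \sup_{W}\big\{H(XY|W)-(1-\alpha)H(X|W)-(1-\beta)H(Y|W)\big\},
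\]
where $\alpha,\beta\in[0,1]$ and $W$ is any variable jointly
distributed with the pair. Testing with a constant $W$, with $W=Y$ and
with $W=X$ gives the lower bound
\[
  \Smin:=\max\big\{\Saff,\ \alpha H(X|Y),\ \beta H(Y|X)\big\},
  \qquad
  \Saff:=\alpha H(X)+\beta H(Y)-I(X:Y).
\]
A pair with $\Scal=\Smin$ is called \emph{rigid}. Up to lower order
terms, balanced expanders are rigid~\cite{MR26}, and so are random
graphs; see~\cite{Che02,Raz11} for the algorithmic and combinatorial
versions of the latter fact. Conditioning all entropies on a third
variable $Z$ defines $\Scal(X,Y|Z)$ and its lower bounds.

Matveev~\cite{Mat26} identified the shape of a homogeneous pair with
the logarithm of an operator norm. He also collected inequalities
between the shapes of different pairs in a tuple, among them a
composition inequality. Two questions arise. How strongly do the
shapes within a tuple constrain each other? Can they all be as small
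as possible at the same time?

We measure a shape by the size of the domain on which it equals
$\Saff$. The \emph{cosine} $\Ccal(X,Y)$ is the least $\lambda\in[0,1]$
such that
\begin{equation}\label{eq:def-cos}
  \Scal(X,Y)(\alpha,\beta)=\Saff(X,Y)(\alpha,\beta)
  \quad\text{whenever}\quad
  \alpha\beta\geq\lambda^{2}(1-\alpha)(1-\beta).
\end{equation}
The conditional cosine $\Ccal(X,Y|Z)$ is defined in the same way, and
it is the largest of the cosines of the pairs $(X,Y|Z=\zsf)$. In terms
of norms, \eqref{eq:def-cos} says that
\[
  \Ebb\,\phi(X)\psi(Y)\leq\|\phi(X)\|_{p}\cdot\|\psi(Y)\|_{q}
  \quad\text{whenever}\quad p,q\geq1,\ (p-1)(q-1)\geq\lambda^{2}.
\]
That is, the hypercontractivity ribbon~\cite{AG76,KA16} of the pair
contains the ribbon of a Gaussian pair with correlation $\lambda$.

Call a tuple $X=(X_{1},\dots,X_{n})$ \emph{connected} if every pair
$(X_{i},X_{j})$, conditioned on any value of any set of the other
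variables, is supported on a connected bipartite graph. The empty set
is allowed. Tuples with full support are connected. Our main theorem
says that the cosines of the fully conditioned pairs control the whole
tuple, and that the worst case is Gaussian.

\begin{theoremA}\label{p:main}
  Let $X=(X_{1},\dots,X_{n})$ be a connected tuple. Let
  $R=(\rho_{ij})$ be a symmetric matrix with zero diagonal such that
  \[
    \Ccal(X_{i},X_{j}|X_{[n]\setminus\{i,j\}})\leq\rho_{ij}
    \qquad\text{for all $i\neq j$},
  \]
  and suppose that its spectral norm satisfies $\|R\|<1$. Let $G$ be
  the centered Gaussian vector with covariance $(\Id-R)^{-1}$ and let
  $\Sigma$ be its correlation matrix.
  \begin{enumerate}
  \item[(i)] For disjoint $I,J,K\subset[n]$ with $I,J$ nonempty,
    \[
      \Ccal(X_{I},X_{J}|X_{K})\leq\corr(G_{I},G_{J}|G_{K}),
    \]
    where the right-hand side is the largest correlation, given
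    $G_{K}$, between a linear function of $G_{I}$ and a linear
    function of $G_{J}$.
  \item[(ii)] For every extending variable $W$, with
    $v_{i}:=I(W:X_{i}|X_{[n]\setminus\{i\}})^{1/2}$,
    \[
      I(W:X_{[n]})
      \leq\big\langle v,(\Id-R)^{-1}v\big\rangle
      \leq\frac1{1-\|R\|}\sum_{i}I(W:X_{i}|X_{[n]\setminus\{i\}}).
    \]
  \item[(iii)] If $\diag(p_{1},\dots,p_{n})-\Sigma$ is positive
    semidefinite, then for all non-negative functions $\phi_{i}$
    \[
      \Ebb\prod_{i}\phi_{i}(X_{i})\leq\prod_{i}\|\phi_{i}(X_{i})\|_{p_{i}}.
    \]
  \end{enumerate}
  For every such $R$ the bound in~(i), the constant $1/(1-\|R\|)$
  in~(ii) and the range of exponents in~(iii) are optimal.
\end{theoremA}

For example, if the three conditional cosines of a connected triple are
at most $\rho<1/2$, then the three unconditional ones are at most
$\rho/(1-\rho)$.

With maximal correlation in place of the cosine and variance in place
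of information, results of this form are well known. They include the
criteria for property~(T) of \.Zuk~\cite{Zuk03},
Dymara--Januszkiewicz~\cite{DJ02}, Ershov--Jaikin-Zapirain~\cite{EJ10}
and Kassabov~\cite{Kas11}, and the trickling-down theorems of
Oppenheim~\cite{Opp18} and Leake--Oveis Gharan~\cite{LO25}. The closest
to Theorem~\ref{p:main} is Kassabov's theorem on angles between
subspaces of a Hilbert space. We borrow from it the form of~(ii) and
the reduction to triples. Spectral hypotheses do not suffice for our
conclusions. Indeed, (ii) with $W=X_{[n]}$ bounds the size of a partite
simplicial complex in terms of its degrees, whereas there are
arbitrarily large complexes of bounded degree with very good spectral
links~\cite{KO18}.

Inequalities like~(ii) have been derived from hypotheses on links of
all codimensions~\cite{CLV21,Ana22}, and from Hessian, weak dependence
or curvature conditions~\cite{OR07,CMT15,Mar19,CS24}. For Gaussian
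vectors themselves, (iii) is in~\cite{CDP15}. We know of no earlier
result that starts only from entropy inequalities for the fully
conditioned pairs and reaches the Gaussian constants.

We turn to the second question. A triple $(X_{1},X_{2},X_{3})$ has
\emph{six shapes}, $\Scal(X_{i},X_{j})$ and
$\Scal(X_{i},X_{j}|X_{k})$. They are determined by its \emph{extension
  profile}, the set of all vectors $(H(X_{S}|W))_{S\subset[3]}$. To
disregard lower order terms we work with \emph{limit triples}, which
are Hausdorff limits of rescaled extension profiles; compare the
tropical point of view of~\cite{MP18}. A limit triple is
\emph{minimal} if each of its six shapes is pointwise least among the
limit triples with the same entropies. We record the entropies by
\[
  u_{i}:=H(X_{i}|X_{j}X_{k}),\qquad
  a_{ij}:=I(X_{i}:X_{j}|X_{k}),\qquad
  d:=I(X_{i}:X_{j})-a_{ij},
\]
so that $d=I(X_{1}:X_{2}:X_{3})$. The entropy profile is
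\emph{nondegenerate} if all $u_{i}$, $a_{ij}$ and $a_{ij}+d$ are
positive.

\begin{theoremA}\label{p:minimal}
  Fix a nondegenerate entropy profile.
  \begin{enumerate}
  \item[(i)] If $d\leq0$, then there is a minimal limit triple with
    this profile, and each of its six shapes equals $\Smin$.
  \item[(ii)] Let $d>0$, and let $R$ be the $3\times3$ matrix with
    zero diagonal and entries
    $\rho_{ij}=\big(a_{ij}/(a_{ij}+\min\{u_{i},u_{j}\})\big)^{1/2}$.
    Suppose that $\|R\|<1$ and that for some ordering $i,j,k$
    \begin{equation}\label{eq:obstruction}
      \frac{I(X_{i}:X_{j})}{H(X_{i})}
      >
      \frac{(\rho_{ij}+\rho_{ik}\rho_{jk})^{2}}
      {(1-\rho_{ik}^{2})(1-\rho_{jk}^{2})}.
    \end{equation}
    Then no limit triple with this profile is minimal. In particular,
    none has its extension profile contained in those of all the others.
  \end{enumerate}
  For fixed $a_{ij}$ and $d$, and all sufficiently large
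  $u_{1},u_{2},u_{3}$, a minimal limit triple exists if and only if
  $d\leq0$.
\end{theoremA}

For instance, (ii) applies to $u_{i}=8$, $a_{ij}=1$ and any $d>2$. A
triple with these entropies can have rigid conditional pairs, and it
can be free of extractable common information, but it cannot do both.
Two matters remain open. Part~(i) concerns the six shapes and not the
whole extension profile. Also, we do not decide the profiles with $d>0$
that fail the hypotheses of~(ii).

Section~\ref{s:prelim} fixes the notation and isolates the two
properties of extensions on which the argument rests.
Section~\ref{s:angles} interprets the cosine geometrically. The main
technical step, Proposition~\ref{p:descent}, is proven in
Section~\ref{s:triples}. There we also give an entropic proof of the
composition inequality, which answers a question from~\cite{Mat26}.
Theorem~\ref{p:main} is proven in Section~\ref{s:main} and
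Theorem~\ref{p:minimal} in Section~\ref{s:minimal}.

\section{Notation, conventions, recollections}
\label{s:prelim}
\subsection{Notation}
We put $[n]:=\{1,\dots,n\}$ and denote unions of sets of indices by
concatenation, as in $Kij=K\cup\{i,j\}$. For a function $f$ on subsets
of $[n]$ we write
\[
  f(I|K):=f(IK)-f(K).
\]
Logarithms are natural and $\ebf$ is their base. A symmetric matrix $R$
with non-negative entries satisfies $\|R\|<1$ exactly when $\Id-R$ is
positive definite.

\subsection{Random variables}
Apart from the Gaussian vector $G$, all variables take finitely many
values. Alphabets and their elements are set in sans-serif, and $X_{I}$
is the joint of $(X_{i}:i\in I)$. Lebesgue norms are taken with
respect to the probability measure.

\subsection{Shapes and norms}
\label{s:shapes}
We use three facts from~\cite[Sections 3.3, 3.4 and 3.6]{MR26}. The
shape equals $\Saff$ where $\alpha+\beta\geq1$. It is additive under
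independent sums of pairs. The conditional shape $\Scal(X,Y|Z)$ is the
average of the shapes $\Scal(X,Y|\zsf)$. Since $\Scal\geq\Saff$, the
last fact gives $\Ccal(X,Y|Z)=\max_{\zsf}\Ccal(X,Y|\zsf)$.

We also use the duality between entropy and
norms~\cite{CC09,Nai14}. For $p_{i}\in[1,\infty)$, the inequality
\begin{equation}\label{eq:duality}
  \sum_{i}\frac1{p_{i}}I(W:X_{i})\leq I(W:X_{[n]})
\end{equation}
holds for all $W$ if and only if
$\Ebb\prod\phi_{i}(X_{i})\leq\prod\|\phi_{i}(X_{i})\|_{p_{i}}$ for all
$\phi_{i}\geq0$. In~\cite{CC09} the entropic side is stated for
Kullback--Leibler divergences from the law of $X$. That form
implies~\eqref{eq:duality} by averaging over the values of $W$. It is
recovered from~\eqref{eq:duality} by letting $W$ indicate a rare event
with a prescribed conditional law.

\subsection{Information regions}
\label{s:regions}
The \emph{information region} $\Ical(X)$ of a tuple is the set of
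functions $f(S)=I(W:X_{S})$, where $W$ runs over the extending
variables. It is compact by the usual cardinality bound on $W$. Its
largest element is the entropy profile $h(S)=H(X_{S})$, and the
extension profile is $h-\Ical(X)$.

More generally, a \emph{region} on $[n]$ is a nonempty compact set
$\Ical$ of real functions on the subsets of $[n]$ with two properties.
\begin{enumerate}
\item[(R1)] Every $f\in\Ical$ is non-decreasing and $f(\emptyset)=0$.
\item[(R2)] For $f\in\Ical$ and $T\subset[n]$ there is $f'\in\Ical$
  with $f'(S)=f(S)$ for all $S\subset T$ and $f'([n])=f(T)$.
\end{enumerate}
For $\Ical(X)$, property (R2) is the copy construction familiar from
non-Shannon inequalities~\cite{ZY98}: sample $W$ anew from its
conditional law given $X_{T}$. Rescalings and Hausdorff limits of
regions are regions. If $K$ and $T$ are disjoint, then the functions
$S\mapsto f(S|K)$ with $f\in\Ical$ form a region on $T$.

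We say that $(i,j|K)$ is \emph{connected} in $\Ical$ if for all
$f\in\Ical$
\[
  f(i|Kj)=f(j|Ki)=0\quad\Longrightarrow\quad f(ij|K)=0.
\]
The region is connected if this holds for all $i\neq j$ and all $K$
not containing them. A connected tuple has a connected region. Indeed,
the two equalities say that the law of $W$ given
$(\xsf_{i},\xsf_{j},\xsf_{K})$ is the same on adjacent edges of the
graph supporting $(X_{i},X_{j}|\xsf_{K})$. Hence this law depends on
$\xsf_{K}$ only.

We represent a limit triple by the region
$\Ical=\lim c_{N}\Ical(X^{(N)})$, where $c_{N}>0$. Its entropy profile
and its shapes are the limits of the rescaled ones. Both for tuples and
for limit triples we have
\begin{equation}\label{eq:shape-region}
  (\Scal-\Saff)(X_{I},X_{J}|X_{K})
  =
  \max_{f\in\Ical}\big\{(1-\alpha)f(I|K)+(1-\beta)f(J|K)-f(IJ|K)\big\}.
\end{equation}

\section{Angles}
\label{s:angles}
\subsection{The cosine of a pair in a region}
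Let $f$ be non-decreasing, let $I,J,K$ be disjoint, and put
\[
  A:=f(I|K),\qquad B:=f(J|K),\qquad C:=f(IJ|K).
\]
If $C>0$, define $\varphi,\psi\in[0,\pi/2]$ by $\cos^{2}\varphi=A/C$ and
$\cos^{2}\psi=B/C$. We regard them as the angles from the extending
variable to the two members of the pair, and we set
\[
  c_{f}(I,J|K):=\cos(\varphi+\psi)
  =\frac{\sqrt{AB}-\sqrt{(C-A)(C-B)}}{C}.
\]
If $C=0$, we set $c_{f}(I,J|K):=0$.

\begin{lemma}\label{p:plane}
  For $\lambda\in[0,1]$ the following are equivalent.
  \begin{enumerate}
  \item[(a)] $c_{f}(I,J|K)\leq\lambda$.
  \item[(b)] $A/(1+s)+B/(1+s')\leq C$ for all $s,s'\geq0$ with
    $ss'\geq\lambda^{2}$.
  \item[(c)] $\sqrt{1-\lambda^{2}}\,\sqrt B\leq\sqrt{C-A}+\lambda\sqrt{C-B}$.
  \end{enumerate}
  If they hold and $B\leq A$, then also
  \begin{enumerate}
  \item[(d)] $\sqrt B\leq\lambda\sqrt A+\sqrt{1-\lambda^{2}}\,\sqrt{C-A}$.
  \end{enumerate}
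\end{lemma}

For a region we define
\[
  \Ccal(I,J|K):=\sup_{f\in\Ical}c_{f}(I,J|K).
\]
This number is non-negative, because (R2) puts the zero function in
$\Ical$. By~\eqref{eq:shape-region} and condition~(b) with
$s=\alpha/(1-\alpha)$ and $s'=\beta/(1-\beta)$, it agrees with the cosine
defined by~\eqref{eq:def-cos}. Note that $\Ccal(i,j|K)<1$ implies that
$(i,j|K)$ is connected.

\subsubsection*{Proof of Lemma~\ref{p:plane}}
The case $C=0$ is trivial, so we rescale to $C=1$. Write
$\lambda=\cos\theta$ with $\theta\in[0,\pi/2]$. Then (a) means
$\varphi+\psi\geq\theta$. Condition~(c) reads
$\sin(\theta-\psi)\leq\sin\varphi$, which is the same.

After clearing denominators, the inequality in (b) becomes
\[
  \cos^{2}\varphi\cos^{2}\psi-\sin^{2}\varphi\sin^{2}\psi
  \leq s'\sin^{2}\varphi+s\sin^{2}\psi+ss'.
\]
The infimum of the right-hand side is
$2\lambda\sin\varphi\sin\psi+\lambda^{2}$. Thus (b) is equivalent to
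$\cos\varphi\cos\psi\leq\lambda+\sin\varphi\sin\psi$, which is~(a).

Finally, $B\leq A$ means $\psi\geq\varphi$. With (a) this gives
$\psi\geq|\theta-\varphi|$, so $\cos\psi\leq\cos(\theta-\varphi)$. This
is~(d).\qed

\subsection{Pairs with full support}
The next bound will supply our examples. The argument is the one used
in~\cite{GHT21} for the nonlinear power method.

\begin{proposition}\label{p:birkhoff}
  If the law $P$ of $(X,Y)$ is strictly positive, then
  \[
    \Ccal(X,Y)\leq\tanh\frac{\Delta}4,
    \qquad\text{where}\quad
    \Delta:=\max\log
    \frac{P(\xsf,\ysf)P(\xsf',\ysf')}{P(\xsf,\ysf')P(\xsf',\ysf)}.
  \]
\end{proposition}

\subsubsection*{Proof of Proposition~\ref{p:birkhoff}}
Put $\tau:=\tanh(\Delta/4)$ and write $\osc$ for maximum minus minimum.
By Birkhoff's contraction theorem~\cite{Bir57}, for positive $\psi$
\[
  \osc\log\Ebb[\psi(Y)|X]\leq\tau\cdot\osc\log\psi,
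\]
and likewise with $X$ and $Y$ exchanged. Let $s,s'>0$ with
$ss'>\tau^{2}$. Let $\phi,\psi\geq0$ maximize $\Ebb\,\phi(X)\psi(Y)$
subject to $\|\phi\|_{1+s}=\|\psi\|_{1+s'}=1$. By the equality case of
H\"older's inequality, $\phi^{s}$ is proportional to $\Ebb[\psi|X]$ and
$\psi^{s'}$ is proportional to $\Ebb[\phi|Y]$. Hence both functions are
positive and
\[
  s\cdot\osc\log\phi\leq\tau\cdot\osc\log\psi,
  \qquad
  s'\cdot\osc\log\psi\leq\tau\cdot\osc\log\phi.
\]
So both are constant and the maximum equals $1$. By~\eqref{eq:duality}
and Lemma~\ref{p:plane}(b), $\Ccal(X,Y)\leq\lambda$ for every
$\lambda\in(\tau,1]$.\qed

\section{Triples}
\label{s:triples}
\subsection{Conditional composition inequality}
We first show the mechanism in its linear form. A probe for $(X,Y)$,
made conditionally independent of $Z$, is also a probe for three other
pairs.

\begin{proposition}\label{p:ccomp}
  Let $\alpha,\beta,\alpha',\beta',\gamma,\gamma'\in[0,1]$ satisfy
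  $(1-\alpha)\gamma+(1-\beta)\gamma'=1$. Define $\alpha'',\beta''$ by
  $1-\alpha''=(1-\alpha)(1-\alpha')$ and
  $1-\beta''=(1-\beta)(1-\beta')$. Then for every triple
  \begin{equation}\tag{\textbf{CCOMP}}\label{eq:ccomp}
    \begin{aligned}
      \Scal(X,Y)(\alpha'',\beta'')
      \leq{}&\Scal(X,Y|Z)(\alpha,\beta)
              +(1-\alpha)\Scal(X,Z)(\alpha',\gamma)\\
            &+(1-\beta)\Scal(Y,Z)(\beta',\gamma')-H(Z|XY).
    \end{aligned}
  \end{equation}
\end{proposition}

For $\alpha=\beta=0$ the conditional shape vanishes, and
\eqref{eq:ccomp} becomes the composition inequality of~\cite{Mat26}.

\subsubsection*{Proof of Proposition~\ref{p:ccomp}}
Let $W$ be an optimizer for the left-hand side, chosen with
$I(W:Z|XY)=0$. Test the three shapes on the right with the same $W$ and
add the results with the weights $1$, $1-\alpha$, $1-\beta$. The terms
$H(XZ|W)$ and $H(YZ|W)$ cancel. The coefficient of $H(Z|W)$ is
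$(1-\alpha)\gamma+(1-\beta)\gamma'-1=0$. What remains is
\[
  H(XYZ|W)-(1-\alpha'')H(X|W)-(1-\beta'')H(Y|W),
\]
and $H(XYZ|W)=H(XY|W)+H(Z|XY)$.\qed

\subsection{Law of cosines}
We need the same mechanism in terms of angles and for a single probe.
For $a,b,\rho\in[0,1)$ put
\[
  F_{\rho}(a,b):=ab+\rho\sqrt{(1-a^{2})(1-b^{2})},
  \qquad
  \hat a:=\frac{a}{\sqrt{1-a^{2}}}.
\]

\begin{lemma}\label{p:hinge}
  Let $a,b,\rho\in[0,1)$ satisfy $\rho\hat a\leq\hat b$ and
  $\rho\hat b\leq\hat a$. Let $f$ be a non-decreasing function on the
  subsets of $[3]$ with $f(\emptyset)=0$ and $f(12)=f(123)$. If
  \[
    c_{f}(1,3)\leq a,\qquad c_{f}(2,3)\leq b,\qquad c_{f}(1,2|3)\leq\rho,
  \]
  then $c_{f}(1,2)\leq F_{\rho}(a,b)$.
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{p:hinge}}
If $f(1)$ or $f(2)$ vanishes, then $c_{f}(1,2)\leq0$. So assume that
both are positive, and rescale to $f(123)=1$.

\paragraph{Step 1.}
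We draw $f$ on the unit sphere in $\Rbb^{3}$. All angles defined below
lie in $[0,\pi/2]$. For $i=1,2$ let $\cos^{2}\psi_{i}=f(i|3)/f(12|3)$,
and take $\psi_{i}=\pi/2$ if $f(12|3)=0$. Consider the unit vectors
\begin{align*}
  z&:=(0,0,1),
  &d_{1}&:=(\cos\psi_{1},\sin\psi_{1},0),\\
  w&:=\big(\sqrt{f(12|3)},0,\sqrt{f(3)}\big),
  &d_{2}&:=(\cos\psi_{2},-\sin\psi_{2},0).
\end{align*}
Then $\langle w,d_{i}\rangle=\sqrt{f(i|3)}$ and
$\langle d_{1},d_{2}\rangle=\cos(\psi_{1}+\psi_{2})\leq\rho$. Next let
\[
  \cos^{2}\chi_{i}=\frac{f(3)}{f(i3)},\qquad
  \cos^{2}\chi'_{i}=\frac{f(i)}{f(i3)},\qquad
  \theta_{i}:=\min\{\chi_{i}+\chi'_{i},\pi/2\},
\]
and put $x_{i}:=\cos\theta_{i}\cdot z+\sin\theta_{i}\cdot d_{i}$. By
hypothesis $a':=\cos\theta_{1}\in[0,a]$ and
$b':=\cos\theta_{2}\in[0,b]$. Since
$0\leq\theta_{i}-\chi_{i}\leq\chi'_{i}$, we have
\[
  \langle w,x_{i}\rangle
  =\sqrt{f(i3)}\,\cos(\theta_{i}-\chi_{i})\geq\sqrt{f(i)}.
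\]
By the triangle inequality on the sphere, the angle between $x_{1}$ and
$x_{2}$ is at most $\arccos\sqrt{f(1)}+\arccos\sqrt{f(2)}$. Therefore
\[
  c_{f}(1,2)\leq\langle x_{1},x_{2}\rangle\leq F_{\rho}(a',b').
\]

\paragraph{Step 2.}
It remains to show that $F_{\rho}(a',b')\leq F_{\rho}(a,b)$. We use
the coordinates $(\hat x,\hat y)$ for a point $(x,y)$. The two partial
derivatives of $F_{\rho}$ have the signs of $\hat y-\rho\hat x$ and
$\hat x-\rho\hat y$. So both are non-negative on the convex cone
$\{\rho\hat x\leq\hat y,\ \rho\hat y\leq\hat x\}$, which contains
$(\hat a,\hat b)$.

If $\hat a'<\rho\hat b'$, we raise $\hat a'$ to $\rho\hat b'$. This
does not decrease $F_{\rho}$, and the new value is at most
$\rho\hat b\leq\hat a$. The case $\hat b'<\rho\hat a'$ is symmetric.
Thus we may assume that $(\hat a',\hat b')$ lies in the cone. Then
$F_{\rho}$ is non-decreasing along the segment from this point to
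$(\hat a,\hat b)$.\qed

\subsection{From conditional cosines to unconditional ones}
Lemma~\ref{p:hinge} bounds each unconditional cosine in terms of the
other two. Connectedness breaks this circle.

\begin{proposition}\label{p:descent}
  Let $\Ical$ be a region on $[3]$ in which $(1,2)$, $(1,3)$ and
  $(2,3)$ are connected. Suppose that $\Ccal(i,j|k)\leq\rho_{ij}$,
  where $R=(\rho_{ij})$ is symmetric with zero diagonal and $\|R\|<1$.
  Then
  \[
    \Ccal(i,j)\leq
    \frac{\rho_{ij}+\rho_{ik}\rho_{jk}}
    {\sqrt{(1-\rho_{ik}^{2})(1-\rho_{jk}^{2})}}.
  \]
\end{proposition}

\subsubsection*{Proof of Proposition~\ref{p:descent}}
We pass a probe that violates the bound from pair to pair. Its angles
shrink geometrically, while it keeps a fixed fraction of its
information. In the limit it contradicts connectedness.

\paragraph{Step 1. Comparison triangles.}
By continuity of the bound we may assume that all $\rho_{ij}$ with
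$i\neq j$ are positive. Put $t_{*}:=1/\|R\|>1$. By the
Perron--Frobenius theorem $t_{*}\rho_{ij}<1$. For $t\in[1,t_{*}]$ write
$r_{ij}:=t\rho_{ij}$ and
\[
  \sigma_{ij}(t):=
  \frac{r_{ij}+r_{ik}r_{jk}}{\sqrt{(1-r_{ik}^{2})(1-r_{jk}^{2})}}.
\]
We have to prove that $\Ccal(i,j)\leq\sigma_{ij}(1)$. For $t<t_{*}$ the
numbers $\sigma_{ij}$ are the correlations of the Gaussian triple with
covariance $(\Id-tR)^{-1}$, and the $r_{ij}$ are its partial
correlations. Hence
\begin{equation}\label{eq:model}
  \sigma_{ij}=F_{r_{ij}}(\sigma_{ik},\sigma_{jk}),
  \qquad
  1-\sigma_{ij}^{2}=\frac{\det(\Id-tR)}{(1-r_{ik}^{2})(1-r_{jk}^{2})}.
\end{equation}
It follows that
$\hat\sigma_{ij}=(r_{ij}+r_{ik}r_{jk})/\sqrt{\det(\Id-tR)}$, and so
\[
  \rho_{ij}\hat\sigma_{ik}\leq r_{ij}\hat\sigma_{ik}\leq\hat\sigma_{jk}
\]
for every ordering of the indices. Thus Lemma~\ref{p:hinge} is
applicable with $(a,b,\rho)=(\sigma_{ik},\sigma_{jk},\rho_{ij})$.

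The functions $\sigma_{ij}$ are smooth on $[1,t_{*}]$ and equal $1$ at
$t_{*}$. Their derivatives lie between $\ell:=\min_{i\neq j}\rho_{ij}$
and some constant $L$. Therefore
\begin{equation}\label{eq:linear}
  \ell(t_{*}-t)\leq1-\sigma_{ij}(t)\leq L(t_{*}-t).
\end{equation}

\paragraph{Step 2. The descent.}
Suppose that the conclusion fails. Then there are $f_{0}\in\Ical$, a
pair $ij$ and $t_{0}\in(1,t_{*})$ with
$c_{f_{0}}(i,j)>\sigma_{ij}(t_{0})$. Put $\eta:=(t_{0}-1)\ell^{2}/L$ and
define $t_{m}$ by
\[
  t_{*}-t_{m}=(1+\eta)^{-m}(t_{*}-t_{0}).
\]
Then $t_{m+1}-t_{m}=\eta(t_{*}-t_{m+1})$. By~\eqref{eq:model}
and~\eqref{eq:linear}, at $t=t_{m+1}$ and for every ordering,
\begin{equation}\label{eq:gain}
  \begin{aligned}
    F_{\rho_{ij}}\big(\sigma_{ik}(t),\sigma_{jk}(t)\big)
    &=\sigma_{ij}(t)-(t-1)\rho_{ij}
      \sqrt{\big(1-\sigma_{ik}(t)^{2}\big)\big(1-\sigma_{jk}(t)^{2}\big)}\\
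    &\leq\sigma_{ij}(t)-(t_{0}-1)\ell^{2}(t_{*}-t)\\
    &=\sigma_{ij}(t)-L(t-t_{m})
      \leq\sigma_{ij}(t_{m}).
  \end{aligned}
\end{equation}

We construct functions $f_{m}\in\Ical$ and pairs $T_{m}$ such that
$c_{f_{m}}(T_{m})>\sigma_{T_{m}}(t_{m})$. Given $f_{m}$ and $T_{m}=ij$,
let $f_{m+1}$ be the function provided by (R2) for $T=ij$. Then
\[
  f_{m+1}(ij)=f_{m+1}(ijk),
  \qquad
  c_{f_{m+1}}(i,j)=c_{f_{m}}(i,j)>\sigma_{ij}(t_{m}).
\]
Also $c_{f_{m+1}}(i,j|k)\leq\rho_{ij}$ by hypothesis. By
Lemma~\ref{p:hinge} and~\eqref{eq:gain}, at least one pair
$T\in\{ik,jk\}$ satisfies $c_{f_{m+1}}(T)>\sigma_{T}(t_{m+1})$. We take
it for $T_{m+1}$.

\paragraph{Step 3. The limit.}
If $\cos(\varphi+\psi)>\sigma>0$ with $\varphi,\psi\in[0,\pi/2]$, then
both $\cos\varphi$ and $\cos\psi$ exceed $\sigma$. The pair $T_{m+1}$
contains one element of $T_{m}=ij$. Hence
\[
  f_{m+1}(T_{m+1})\geq\min\{f_{m}(i),f_{m}(j)\}
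  \geq\sigma_{T_{m}}(t_{m})^{2}\cdot f_{m}(T_{m}).
\]
The factors are positive, and
$\sum_{m}\big(1-\sigma_{T_{m}}(t_{m})\big)$ converges
by~\eqref{eq:linear}. So $f_{m}(T_{m})$ is bounded away from zero.

Pass to a subsequence on which $T_{m}=ij$ is constant and $f_{m}$
converges to some $f\in\Ical$. Then $f(ij)>0$ and $c_{f}(i,j)=1$. The
latter means that $f(i|j)=f(j|i)=0$, so $(i,j)$ is not connected. This
is a contradiction.\qed

\section{Proof of the main theorem}
\label{s:main}
\subsection{Comparison with the Gaussian vector}
By Section~\ref{s:regions} and the duality~\eqref{eq:duality}, the
inequalities of Theorem~\ref{p:main} follow from the next statement.

\begin{theorem}\label{p:regions}
  Let $\Ical$ be a connected region on $[n]$ with
  $\Ccal(i,j|[n]\setminus ij)\leq\rho_{ij}$, where $R=(\rho_{ij})$ is
  symmetric with zero diagonal and $\|R\|<1$. Define $G$ and $\Sigma$ as
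  in Theorem~\ref{p:main}. Then, for all $f\in\Ical$:
  \begin{enumerate}
  \item[(i)] $c_{f}(I,J|K)\leq\corr(G_{I},G_{J}|G_{K})$ for disjoint
    $I,J,K$ with $I,J$ nonempty;
  \item[(ii)] $f([n])\leq\langle v,(\Id-R)^{-1}v\rangle$, where
    $v_{i}=f(i|[n]\setminus i)^{1/2}$;
  \item[(iii)] $\sum_{i}f(i)/p_{i}\leq f([n])$ if
    $\diag(p_{1},\dots,p_{n})-\Sigma$ is positive semidefinite.
  \end{enumerate}
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{p:regions}}
Regard the span of $G_{1},\dots,G_{n}$ as a Euclidean space, with
covariance as the scalar product. For $j\notin K$ let $e_{j|K}$ be the
unit vector in the direction of $G_{j}-\Ebb[G_{j}|G_{K}]$. Let
$\rho_{ij|K}:=\langle e_{i|K},e_{j|K}\rangle$ be the partial
correlation. With $\rho=\rho_{ij|K}$, orthogonalization in a plane gives
\begin{equation}\label{eq:vectors}
  e_{j|K}
  =\rho\,e_{i|K}+\sqrt{1-\rho^{2}}\,e_{j|Ki}
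  =\frac{e_{j|Ki}+\rho\,e_{i|Kj}}{\sqrt{1-\rho^{2}}}.
\end{equation}

\paragraph{Pairs of single variables.}
We claim that
\begin{equation}\label{eq:single}
  \Ccal(i,j|K)\leq\rho_{ij|K}
  \qquad\text{for all $i\neq j$ and $K\subset[n]\setminus ij$}.
\end{equation}
In particular, all $\rho_{ij|K}$ are non-negative. We use downward
induction on $|K|$. For $K=[n]\setminus ij$ this is the hypothesis.
Otherwise choose $k\notin Kij$, and let $R'$ be the symmetric
$3\times3$ matrix with zero diagonal and entries $\rho_{ij|Kk}$,
$\rho_{ik|Kj}$, $\rho_{jk|Ki}$. These are non-negative by induction. Up
to a rescaling of coordinates, $\Id-R'$ is the inverse of the
covariance of $G_{ijk}$ given $G_{K}$. Hence $\|R'\|<1$.

Apply Proposition~\ref{p:descent} to the region formed by the functions
$f(\,\cdot\,|K)$ on $\{i,j,k\}$. Its bound for $\Ccal(i,j|K)$ is the
correlation computed from the covariance $(\Id-R')^{-1}$, which is
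$\rho_{ij|K}$. This proves~\eqref{eq:single}.

Now fix $f\in\Ical$. Say that a vector $m$ \emph{dominates} $(j|K)$ if
\[
  \sqrt{f(j|K)}\leq\langle m,e_{j|K}\rangle.
\]
Combining Lemma~\ref{p:plane}(c), \eqref{eq:single} and the second
expression in~\eqref{eq:vectors}, we obtain the rule
\begin{equation}\label{eq:rule}
  \text{$m$ dominates $(j|Ki)$ and $(i|Kj)$}
  \ \Longrightarrow\
  \text{$m$ dominates $(j|K)$ and $(i|K)$}.
\end{equation}

\paragraph{Proof of (ii).}
The vectors $e_{i|[n]\setminus i}=G_{i}-\sum_{j}\rho_{ij}G_{j}$ form a
basis with Gram matrix $\Id-R$. Define $m$ by
$\langle m,e_{i|[n]\setminus i}\rangle=v_{i}$. Then
$\|m\|^{2}=\langle v,(\Id-R)^{-1}v\rangle$. By~\eqref{eq:rule} and
downward induction on $|K|$, the vector $m$ dominates every $(j|K)$.
The vectors $e_{j|[j-1]}$ form an orthonormal basis, so
\[
  f([n])=\sum_{j}f(j|[j-1])
  \leq\sum_{j}\langle m,e_{j|[j-1]}\rangle^{2}=\|m\|^{2}.
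\]

\paragraph{Proof of (i).}
Write $I=\{i_{1},\dots,i_{a}\}$ and $J=\{j_{1},\dots,j_{b}\}$, and put
$K_{k,l}:=Ki_{1}\dots i_{k}j_{1}\dots j_{l}$. Let $U$ be the span of the
$e_{i|K}$ with $i\in I$, and let $V$ be the span of the $e_{j|K}$ with
$j\in J$. Then $\lambda:=\corr(G_{I},G_{J}|G_{K})$ is the cosine of the
least angle between $U$ and $V$.

The vectors $e_{i_{k}|K_{k-1,b}}$, $k\in[a]$, form an orthonormal basis
of the orthogonal complement of $V$ in $U+V$. The vectors
$e_{j_{l}|K_{a,l-1}}$, $l\in[b]$, do the same for $U$. These two
complements meet only in zero, so the $a+b$ vectors form a basis of
$U+V$. Define $m\in U+V$ by
\[
  \langle m,e_{i_{k}|K_{k-1,b}}\rangle=\sqrt{f(i_{k}|K_{k-1,b})},
  \qquad
  \langle m,e_{j_{l}|K_{a,l-1}}\rangle=\sqrt{f(j_{l}|K_{a,l-1})}.
\]
Apply~\eqref{eq:rule} to $i_{k}$, $j_{l}$ and $K_{k-1,l-1}$, in order
of decreasing $k+l$. At each step the two premises hold either by the
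definition of $m$ or by an earlier step. In the end $m$ dominates every
$(j_{l}|K_{0,l-1})$. Denote by $m_{U}$ and $m_{V}$ the orthogonal
projections of $m$. Summing squares gives
\[
  f(J|K)\leq\|m_{V}\|^{2},\qquad
  f(I|JK)=\|m-m_{V}\|^{2},\qquad
  f(J|IK)=\|m-m_{U}\|^{2}.
\]
If $m\neq0$, its angles to $U$ and to $V$ add up to at least
$\arccos\lambda$. As in the proof of Lemma~\ref{p:plane}, this gives
\[
  \sqrt{1-\lambda^{2}}\,\|m_{V}\|\leq\|m-m_{U}\|+\lambda\|m-m_{V}\|,
\]
which is also true for $m=0$. Thus $f$ satisfies condition (c) of that
lemma, and $c_{f}(I,J|K)\leq\lambda$.

\paragraph{Proof of (iii).}
We show by downward induction on $|K|$ that for all $y_{j}\geq0$
\begin{equation}\label{eq:multi}
  \sum_{j\notin K}y_{j}\sqrt{f(j|K)}
  \leq
  \Big\|\sum_{j\notin K}y_{j}e_{j|K}\Big\|\cdot\sqrt{f([n]|K)}.
\end{equation}
For $K=[n]$ both sides vanish. Otherwise choose $i\notin K$ with the
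largest value of $f(i|K)$. This choice makes Lemma~\ref{p:plane}(d)
available, so for $j\notin Ki$
\[
  \sqrt{f(j|K)}
  \leq\rho_{ij|K}\sqrt{f(i|K)}+\sqrt{1-\rho_{ij|K}^{2}}\,\sqrt{f(j|Ki)}.
\]
Put
\[
  \mu:=y_{i}+\sum_{j\notin Ki}y_{j}\rho_{ij|K},
  \qquad
  \nu:=\sum_{j\notin Ki}y_{j}\sqrt{1-\rho_{ij|K}^{2}}\;e_{j|Ki}.
\]
By induction and the Cauchy--Schwarz inequality, the left-hand side
of~\eqref{eq:multi} is at most
\[
  \mu\sqrt{f(i|K)}+\|\nu\|\sqrt{f([n]|Ki)}
  \leq\sqrt{\mu^{2}+\|\nu\|^{2}}\cdot\sqrt{f([n]|K)}.
\]
By~\eqref{eq:vectors} we have
$\sum_{j\notin K}y_{j}e_{j|K}=\mu e_{i|K}+\nu$, and the two summands are
orthogonal. This proves~\eqref{eq:multi}.

Now take $K=\emptyset$ and $y_{j}=\sqrt{f(j)}/p_{j}$, and put
$s:=\sum_{j}f(j)/p_{j}$. The squared norm in~\eqref{eq:multi} is
$\langle y,\Sigma y\rangle\leq\sum_{j}p_{j}y_{j}^{2}=s$. Hence
$s\leq\sqrt{s\cdot f([n])}$, as required.\qed

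\subsection{Optimality}
It remains to prove the last sentence of Theorem~\ref{p:main}. Fix a
symmetric non-negative matrix $R$ with zero diagonal and $\|R\|<1$. For
even $N$ let $X_{i}$ be a block of $N$ signs, and let $\xi_{i}$ be the
sum of the block divided by $\sqrt N$. Give the $nN$ signs the law
proportional to $\exp\frac12\langle\xi,R\xi\rangle$. This tuple has
full support.

We check the hypothesis on cosines. Fix all blocks except $X_{i}$ and
$X_{j}$, and consider the remaining $2N$ signs as a tuple. By
Proposition~\ref{p:birkhoff}, the fully conditioned cosine of two signs
is zero within a block and at most $\rho_{ij}/N$ across the blocks. The
matrix of these bounds has norm $\rho_{ij}<1$, and the largest
correlation between the two blocks of its Gaussian vector is
$\rho_{ij}$. Part~(i), which is already proven, gives
$\Ccal(X_{i},X_{j}|X_{[n]\setminus ij})\leq\rho_{ij}$.

For independent uniform signs and $0<c<1$ we have
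$\Ebb\exp(c\|\xi\|^{2}/2)\leq(1-c)^{-n/2}$. Choosing $c>\|R\|$ gives
uniform integrability. So by the central limit theorem the covariance
of $\xi$ under our law tends to $(\Id-R)^{-1}$. Conditioning on a value
of $X_{K}$ with $\xi_{K}=0$ deletes the rows and columns of $R$ indexed
by $K$. The covariance then tends to that of $G$ given $G_{K}$.

Insert $\phi_{i}=\exp(\epsilon g_{i})$ with centered $g_{i}$ into the
inequality in~(iii) and expand to second order. This gives
\[
  \Var\Big(\sum_{i}g_{i}\Big)\leq\sum_{i}p_{i}\Var g_{i}.
\]
Taking $g_{i}$ proportional to $\xi_{i}$ and $N\to\infty$ shows that
the condition in~(iii) is necessary. The same expansion for a pair
shows that its cosine is at least the correlation of any two functions
of its members. Linear functions of $\xi_{I}$ and $\xi_{J}$ then show
that (i) is attained in the limit.

For~(ii), let $y$ be a unit eigenvector of $R$ with eigenvalue $\|R\|$
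and put $g:=\langle y,\xi\rangle$. Let $W$ be a bit that equals $1$ with
conditional probability $\frac12+\epsilon g$. As $\epsilon\to0$,
\[
  I(W:X_{S})=2\epsilon^{2}\Var\Ebb[g|X_{S}]+o(\epsilon^{2}).
\]
The signs in a block are independent given the other blocks, so
$\Var(g|X_{[n]\setminus i})\leq y_{i}^{2}$. Any valid constant in~(ii)
is therefore at least $\Var g$, which tends to $1/(1-\|R\|)$. This
completes the proof of Theorem~\ref{p:main}.\qed

\medskip
If $\|R\|\geq1$, the same examples for $tR$ with $t\uparrow1/\|R\|$ show
that (ii) holds with no finite constant depending only on $R$.

\section{Minimal triples}
\label{s:minimal}
Throughout this section $h$ is a nondegenerate entropy profile with
coordinates $u_{i}$, $a_{ij}$, $d$. Thus
$h(i)=u_{i}+a_{ij}+a_{ik}+d$. Every bounded sequence of rescaled
regions has a convergent subsequence, and we pass to one without
further mention.

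\subsection{Two constructions and an obstruction}

\begin{proposition}\label{p:random}
  There is a limit triple with profile $h$ whose three conditional
  shapes equal $\Smin$. If $d\leq0$, it can be chosen with all six
  shapes equal to $\Smin$.
\end{proposition}

\begin{proposition}\label{p:noisy}
  If $d>0$, there is a limit triple with profile $h$ and with
  $\Ccal(i,j)<1$ for all three pairs.
\end{proposition}

\begin{proposition}\label{p:extract}
  Let $h$ satisfy the hypotheses of Theorem~\ref{p:minimal}(ii). If the
  three conditional shapes of a limit triple with profile $h$ equal
  $\Smin$, then one of the pairs $(i,j)$ is not connected.
\end{proposition}

The last conclusion says that, in the limit, some probe $W$ has
$I(W:X_{i}|X_{j})=I(W:X_{j}|X_{i})=0$ and $I(W:X_{i}X_{j})>0$. In this
sense rigidity of the conditional pairs forces common information.

\subsection{Proofs}
\paragraph{Proof of Proposition~\ref{p:random}.}
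First let $d\leq0$. We use a tripartite version of the multi-parameter
random complex~\cite{CF16}. Take sets $\Xsf_{i}$ of size
$\lceil\ebf^{Nh(i)}\rceil$. Join each $\xsf_{i}$ to each $\xsf_{j}$ with
probability $\ebf^{-N(a_{ij}+d)}$, and mark each triple of vertices
with probability $\ebf^{Nd}$, all independently. Let $X^{(N)}$ be
uniform on the marked triangles.

The number of neighbors of $\xsf_{i}$ in $\Xsf_{j}$ is binomial with
mean of order $\ebf^{Nh(j|i)}$. The number of marked triangles on a
given edge $\xsf_{i}\xsf_{j}$ is binomial with mean of order
$\ebf^{Nu_{k}}$. These means are exponentially large. By the Chernoff
and union bounds, with probability tending to one all these numbers
are within a factor of two of their means. Then
$H(X^{(N)}_{S})=Nh(S)+O(1)$ for all $S$.

Consider the three bipartite graphs and also the link of each vertex
$\xsf_{k}$. The link has the neighbors of $\xsf_{k}$ as vertices, and
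its edges are the pairs that form a marked triangle with $\xsf_{k}$.
Given its vertices, these edges are independent and have probability
$\ebf^{-Na_{ij}}$. For any one of these graphs, let $x$, $y$ and $z$ be
the two entropies and the mutual information that $h$ assigns to the
corresponding pair or conditional pair. The parts have sizes
$O(\ebf^{Nx})$ and $O(\ebf^{Ny})$, and the edge probability is
$\ebf^{-Nz}$. The left degrees are $O(\ebf^{N(y-z)})$ and the right
degrees are $O(\ebf^{N(x-z)})$.

Let $E(\Asf,\Bsf)$ be the number of edges between nonempty subsets of
the two parts. We have
$\Ebb\exp E(\Asf,\Bsf)\leq\exp(2\ebf^{-Nz}|\Asf||\Bsf|)$. Let $V$ be the
total number of vertices and put $L:=2\log V=O(N)$. By Markov's
inequality the bound
\begin{equation}\label{eq:edges}
  E(\Asf,\Bsf)\leq2\ebf^{-Nz}|\Asf||\Bsf|+L|\Asf|+L|\Bsf|
\end{equation}
fails with probability at most $\ebf^{-L(|\Asf|+|\Bsf|)}$. The sum over
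all $\Asf,\Bsf$ and all $V+3$ graphs is $O(1/V)$. We fix an outcome in
which \eqref{eq:edges} and the degree estimates always hold.

Let $\alpha+\beta\leq1$ and put
$s:=\max\{\alpha x+\beta y-z,\ \alpha(x-z),\ \beta(y-z)\}$, which is the
value of $\Smin$. We claim that
\begin{equation}\label{eq:restricted}
  E(\Asf,\Bsf)\leq O(N)\cdot\ebf^{Ns}|\Asf|^{1-\alpha}|\Bsf|^{1-\beta}.
\end{equation}
If the first term in~\eqref{eq:edges} is the largest, this follows from
the sizes of the parts. If the second is the largest, we have both
$E\leq3L|\Asf|$ and $E\leq O(\ebf^{N(x-z)})|\Bsf|$. Take the geometric
mean with weights $1-\alpha$ and $\alpha$, and use
$|\Bsf|^{\alpha}\leq|\Bsf|^{1-\beta}$. The third case is symmetric.

We pass from subsets to entropies by level sets; compare
\cite[Section 5]{MR26}. Let $(Y,Y')$ be any random edge of the graph,
with marginal laws $q$ and $q'$. Put $M:=1+\lfloor-\log q(Y)\rfloor$ and
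define $M'$ likewise. At most $\ebf^{m}$ vertices have $M=m$. Also
$\Ebb M\leq H(Y)+1$, so $H(M)\leq1+\log\Ebb M=O(\log N)$.
By~\eqref{eq:restricted},
\begin{align*}
  H(YY')&\leq H(MM')+H(YY'|MM')\\
        &\leq Ns+(1-\alpha)H(Y)+(1-\beta)H(Y')+O(\log N).
\end{align*}
Apply this to the law of $(X_{i},X_{j})$ given a value of $W$, or of
$WX_{k}$, and average. Each of the six shapes is then at most
$N\Smin+O(\log N)$ for $\alpha+\beta\leq1$. For $\alpha+\beta\geq1$
there is nothing to prove. Dividing by $N$ gives the required limit
triple.

If $d>0$, carry out the construction with the same $u_{i}$, $a_{ij}$
and with $d=0$. Then adjoin to all three variables one common
independent variable of entropy $Nd+O(1)$. The limit profile is $h$,
and the conditional shapes have not changed.\qed

\paragraph{Proof of Proposition~\ref{p:noisy}.}
For each nonempty $S\subset[3]$ consider the triple in which the
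variables in $S$ equal one uniform bit and the others equal zero. The
seven entropy profiles form a basis of $\Rbb^{7}$. The coordinates of
$h$ in this basis are proportional to $u_{i}$, $a_{ij}$, $d$, so they
are positive. Perturb the seven laws slightly, so that they have full
support on $\{0,1\}^{3}$. The perturbed profiles still form a basis in
which $h$ has positive coordinates $b_{S}$.

By Proposition~\ref{p:birkhoff}, all pairs in the perturbed triples have
cosines at most some $\lambda<1$. Let $X^{(N)}$ be the independent sum
of $\lfloor Nb_{S}\rfloor$ copies of each perturbed triple. By
additivity of the shape its pairs satisfy~\eqref{eq:def-cos} with the
same $\lambda$. So do the pairs of the limit triple obtained by dividing
by $N$.\qed

\paragraph{Proof of Proposition~\ref{p:extract}.}
We first bound the cosine of a rigid pair. Let its entropies be $x$ and
$y$, let its mutual information be $z>0$, and put
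$\lambda^{2}:=z/\min\{x,y\}$. The equality $\Smin=\Saff$ holds when
\[
  \beta y\geq(1-\alpha)z\qquad\text{and}\qquad\alpha x\geq(1-\beta)z.
\]
Suppose that $\alpha+\beta<1$ and
$\alpha\beta\geq\lambda^{2}(1-\alpha)(1-\beta)$. Then
$\beta\geq\lambda^{2}(1-\alpha)$ and $\alpha\geq\lambda^{2}(1-\beta)$, so
both conditions are met. Hence the cosine is at most $\lambda$.

For the conditional pairs this gives $\Ccal(i,j|k)\leq\rho_{ij}$, with
$\rho_{ij}$ as in Theorem~\ref{p:minimal}(ii). If all three pairs were
connected, Proposition~\ref{p:descent} would bound $\Ccal(i,j)^{2}$ by
the right-hand side of~\eqref{eq:obstruction}. On the other hand, the
probes $W=X_{i}$ give in the limit a function $f$ with
$f(i)=f(ij)=h(i)$ and $f(j)=a_{ij}+d$. For this function $c_{f}(i,j)$
is the square root of the left-hand side of~\eqref{eq:obstruction}.
This is a contradiction.\qed

\paragraph{Proof of Theorem~\ref{p:minimal}.}
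Every shape is at least $\Smin$, so part~(i) follows from
Proposition~\ref{p:random}.

For~(ii), suppose that a minimal limit triple exists. By
Proposition~\ref{p:random} its conditional shapes equal $\Smin$. Its
unconditional shapes lie between $\Saff$ and the shapes of the triple
from Proposition~\ref{p:noisy}. So its three cosines are less than one,
and its three pairs are connected. This contradicts
Proposition~\ref{p:extract}. Each shape is a supremum of a linear
functional over the extension profile. Hence a limit triple with the
least extension profile would be minimal, and there is none.

Finally, fix $a_{ij}$ and $d>0$, and let $u:=\min_{i}u_{i}$ tend to
infinity. We may assume that $u=u_{1}$. All $\rho_{ij}$ are
$O(u^{-1/2})$, so eventually $\|R\|<1$. Moreover
$\rho_{12}^{2}=(1+o(1))a_{12}/u$. For $(i,j,k)=(1,2,3)$ the left-hand
side of~\eqref{eq:obstruction} is $(1+o(1))(a_{12}+d)/u$, while the
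right-hand side is $(1+o(1))a_{12}/u$. Thus (ii) applies for all large
$u$. Together with~(i), this gives the last assertion.\qed

\begin{thebibliography}{CDP15}
\small
\bibitem[AG76]{AG76} R.~Ahlswede and P.~G\'acs. Spreading of sets in
  product spaces and hypercontraction of the Markov operator.
  \emph{Ann. Probab.} 4 (1976), 925--939.
\bibitem[Ana22]{Ana22} N.~Anari, V.~Jain, F.~Koehler, H.~T.~Pham and
  T.-D.~Vuong. Entropic independence: optimal mixing of down-up random
  walks. \emph{Proc. STOC}, 2022.
\bibitem[Bir57]{Bir57} G.~Birkhoff. Extensions of Jentzsch's theorem.
  \emph{Trans. Amer. Math. Soc.} 85 (1957), 219--227.
\bibitem[CC09]{CC09} E.~Carlen and D.~Cordero-Erausquin. Subadditivity
  of the entropy and its relation to Brascamp--Lieb type inequalities.
  \emph{Geom. Funct. Anal.} 19 (2009), 373--405.
\bibitem[CDP15]{CDP15} W.-K.~Chen, N.~Dafnis and G.~Paouris. Improved
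  H\"older and reverse H\"older inequalities for Gaussian random
  vectors. \emph{Adv. Math.} 280 (2015), 643--689.
\bibitem[CF16]{CF16} A.~Costa and M.~Farber. Large random simplicial
  complexes, I. \emph{J. Topol. Anal.} 8 (2016), 399--429.
\bibitem[Che02]{Che02} A.~Chernov, An.~Muchnik, A.~Romashchenko,
  A.~Shen and N.~Vereshchagin. Upper semi-lattice of binary strings
  with the relation ``$x$ is simple conditional to $y$''.
  \emph{Theoret. Comput. Sci.} 271 (2002), 69--95.
\bibitem[CLV21]{CLV21} Z.~Chen, K.~Liu and E.~Vigoda. Optimal mixing of
  Glauber dynamics: entropy factorization via high-dimensional
  expansion. \emph{Proc. STOC}, 2021.
\bibitem[CMT15]{CMT15} P.~Caputo, G.~Menz and P.~Tetali. Approximate
  tensorization of entropy at high temperature. \emph{Ann. Fac. Sci.
    Toulouse Math.} 24 (2015), 691--716.
\bibitem[CS24]{CS24} P.~Caputo and J.~Salez. Entropy factorization via
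  curvature. arXiv preprint, 2024.
\bibitem[DJ02]{DJ02} J.~Dymara and T.~Januszkiewicz. Cohomology of
  buildings and their automorphism groups. \emph{Invent. Math.} 150
  (2002), 579--627.
\bibitem[EJ10]{EJ10} M.~Ershov and A.~Jaikin-Zapirain. Property (T) for
  noncommutative universal lattices. \emph{Invent. Math.} 179 (2010),
  303--347.
\bibitem[GHT21]{GHT21} A.~Gautier, M.~Hein and F.~Tudisco. The global
  convergence of the nonlinear power method for mixed-subordinate
  matrix norms. \emph{J. Sci. Comput.} 88 (2021).
\bibitem[KA16]{KA16} S.~Kamath and V.~Anantharam. On non-interactive
  simulation of joint distributions. \emph{IEEE Trans. Inform. Theory}
  62 (2016). arXiv:1505.00769.
\bibitem[Kas11]{Kas11} M.~Kassabov. Subspace arrangements and
  property~T. \emph{Groups Geom. Dyn.} 5 (2011), 445--477.
\bibitem[KO18]{KO18} T.~Kaufman and I.~Oppenheim. Construction of new
  local spectral high dimensional expanders. \emph{Proc. STOC}, 2018.
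\bibitem[LO25]{LO25} J.~Leake and S.~Oveis Gharan. Trickle-down theorems
  via C-Lorentzian polynomials II: pairwise spectral influence and
  improved Dobrushin's condition. arXiv preprint, 2025.
\bibitem[Mar19]{Mar19} K.~Marton. Logarithmic Sobolev inequalities in
  discrete product spaces. \emph{Combin. Probab. Comput.} 28 (2019),
  919--935.
\bibitem[Mat26]{Mat26} R.~Matveev. Shapes and norms of random pairs.
  arXiv preprint, August 2026.
\bibitem[MP18]{MP18} R.~Matveev and J.~W.~Portegies. Asymptotic
  dependency structure of multiple signals. \emph{Inf. Geom.} 1 (2018),
  237--285.
\bibitem[MR26]{MR26} R.~Matveev and A.~Romashchenko. Beyond mutual
  information: extension profiles and shape functions of random
  variable pairs. arXiv:2606.23849, 2026.
\bibitem[Nai14]{Nai14} C.~Nair. Equivalent formulations of
  hypercontractivity using information measures. \emph{Proc.
    International Zurich Seminar on Communications}, 2014.
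\bibitem[Opp18]{Opp18} I.~Oppenheim. Local spectral expansion approach
  to high dimensional expanders, Part I: descent of spectral gaps.
  \emph{Discrete Comput. Geom.} 59 (2018), 293--330.
\bibitem[OR07]{OR07} F.~Otto and M.~Reznikoff. A new criterion for the
  logarithmic Sobolev inequality and two applications. \emph{J. Funct.
    Anal.} 243 (2007), 121--157.
\bibitem[Raz11]{Raz11} I.~Razenshteyn. Common information revisited.
  arXiv:1104.3207, 2011.
\bibitem[\.Zuk03]{Zuk03} A.~\.Zuk. Property (T) and Kazhdan constants
  for discrete groups. \emph{Geom. Funct. Anal.} 13 (2003), 643--670.
\bibitem[ZY98]{ZY98} Z.~Zhang and R.~W.~Yeung. On characterization of
  entropy function via information inequalities. \emph{IEEE Trans.
    Inform. Theory} 44 (1998), 1440--1452.
\end{thebibliography}
\end{document}
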